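# A VECTOR MINIMAX THEOREM FOR SIMULTANEOUS ESTIMATION OF SOBOLEV FUNCTIONS AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

A function from a known $L_p$ Sobolev ball ($1<p\le\infty$, zero initial values) is observed in white noise. One estimate is judged by finitely many $L_q$ losses for the function and its derivatives. The losses lie in the regular zone, and a loss of the lowest order has the largest exponent. It is shown that a vector of asymptotic maximal risks is attainable if and only if no weighted sum of the losses rules it out. This holds both for unrestricted and for real-time estimates. For $p=q=2$ and the orders $0,\dots,r$, $r\ge1$, the set attainable in real time is found explicitly, and no linear estimate reaches its boundary.

*Key words and phrases.* Approachability, Sobolev functions, minimax, multiple losses, filtering.

## 1. Introduction

A fitted curve is usually put to several uses. Its level, slope and curvature are all read from it, and their errors may be measured in different norms. Its quality is therefore a vector of risks, and we ask which vectors can be achieved.

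We observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,\tag{1.1}$$
where $W$ is a standard Brownian motion and $f$ belongs to
$$\mathcal F=\{f:\ f(0)=\dots=f^{(\alpha-1)}(0)=0,\ \|f^{(\alpha)}\|_p\le M\}.$$
Here $\alpha\ge1$ is an integer and $1<p\le\infty$. There are $m$ losses, with integer orders $0\le k_j<\alpha$ and exponents $1\le q_j<\infty$, such that
$$q_j(2k_j+1)<p(2\alpha+1),\qquad k_1\le k_j,\qquad q_j\le q_1,\qquad j=1,\dots,m.\tag{1.2}$$
The first inequality defines the regular zone, where the optimal rate is $n^{-(\alpha-k_j)/(2\alpha+1)}$; see Stone (1982) and Nemirovskii (1985). The other two can be arranged, for instance, when all exponents are equal or all orders are equal.

Put $r=\max k_j$. An estimate is a random function $\hat f_n$ with $r$ integrable weak derivatives. Randomization is allowed, and Jensen's inequality removes it. We treat two settings. In the *off-line* setting the estimate is unrestricted. In *real time*, $\hat f_n(t)$ may use only $Y_n(s)$, $s\le t$. With $h=(nM^2)^{-1/(2\alpha+1)}$, the normalized risks are
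$$\rho_{nj}(\hat f_n,f)=(Mh^{\alpha-k_j})^{-q_j}E_f\int_0^1\big|\hat f_n^{(k_j)}-f^{(k_j)}\big|^{q_j}dt .$$
A vector $R\in[0,\infty)^m$ is *attainable* if one sequence of estimates satisfies
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\rho_{nj}(\hat f_n,f)\le R_j,\qquad j=1,\dots,m.$$

For periodic functions and $p=q_j=2$, Efromovich (1998) proved that one data-driven off-line estimate attains the constant of Pinsker (1980) and its analogues for all derivatives. He also proved that no linear estimate does. For wider classes and losses, estimates are known that have optimal or nearly optimal rates simultaneously; see Donoho, Johnstone, Kerkyacharian and Picard (1995), Johnstone and Silverman (2005) and Schmidt-Hieber (2013). Donoho and Johnstone (1998) and Zhang (2005) obtained exact minimaxity over Besov bodies for one quadratic loss.

In real time, Chow, Khasminskii and Liptser (1997) obtained the optimal rates, and Goldentayer and Liptser (2002) optimized constants within a family of Kalman filters. Those filters have a separate output for each derivative, and the outputs are not derivatives of one curve. Minimax causal estimation under a single criterion is studied by Golubev and Pinsker (1984), Kassam and Poor (1985) and No and Weissman (2013).

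Efromovich's argument rests on an oracle common to all the losses. Such an oracle need not exist when the losses are not quadratic or the estimate works in real time. In Section 2 we characterize the attainable set without it. In Section 3 we compute the set for quadratic losses in real time. In Section 4 we show that its whole boundary then requires nonlinear estimates.

## 2. Attainable risks

Fix one of the two settings. For $w\in(0,\infty)^m$, set
$$V(w)=\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in\mathcal F}\ \sum_jw_j\rho_{nj}(\hat f_n,f),$$
$$V_*(w)=\liminf_{n\to\infty}\ \sup_\pi\ \inf_{\hat f_n}\int\sum_jw_j\rho_{nj}(\hat f_n,f)\,\pi(df),$$
where $\pi$ runs over the finitely supported priors on $\mathcal F$.

**THEOREM 2.1.** *Assume (1.2). In either setting, the following are equivalent:*

(a) *$R$ is attainable;*

(b) *$V(w)\le w\cdot R$ for all $w\in(0,\infty)^m$;*

(c) *$V_*(w)\le w\cdot R$ for all $w\in(0,\infty)^m$.*

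**COROLLARY 2.1.** *Assume (1.2). In either setting, the minimax risk $\inf_{\hat f_n}\sup_f\rho_{nj}$ has a finite limit $C_j$. A simultaneously sharp estimate exists if and only if $V(w)\le\sum w_jC_j$ for all $w$. Off-line, the vector $R_j=2^{|q_j-2|}C_j$ is always attainable.*

The theorem does not follow from convexity. Condition (b) bounds the maximum of a sum, while (a) concerns $m$ maxima that are reached at different functions. Indeed, the theorem is false within the class of linear estimates (Section 4). The estimate we construct uses $\alpha,p,M$, the losses and $R$, and it is built from nearly optimal Bayes rules. It is not data-driven. We also do not decide whether the factor $2^{|q_j-2|}$ can be removed.

The idea is to cut the record into many long blocks. For each $w$, condition (c) supplies a rule that is good on one block for the weighted loss. The risk vector of that rule can be estimated almost without bias, although with a very large variance. In each new block we then favor the losses that are over budget so far. This last step is the strategy of Blackwell (1956). Averaging crude unbiased estimates over many components comes from compound decision theory [Hannan and Robbins (1955)].

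Put $T=1/h$, $x(t)=f(ht)/(Mh^\alpha)$ and $y(t)=(n/h)^{1/2}Y_n(ht)$. Then, with a new Brownian motion,
$$dy=x\,dt+dW,\qquad 0\le t\le T.\tag{2.1}$$
We set $x=0$ for $t\le0$, so $x$ is determined by the *input* $u=x^{(\alpha)}$. The *ball of radius $s$* is $\{T^{-1/p}\|u\|_p\le s\}$, and $\mathcal F$ becomes the ball of radius 1.

Let $k=k_1$. It suffices to estimate $x^{(k)}$, since the result can be integrated $k$ times. Write
$$\ell_j(g)=\int|g^{(k_j-k)}|^{q_j}dt,\qquad \ell=\sum_j\ell_j,$$
and write $\ell(g;I)$ when the integrals are restricted to $I$. The $j$th risk of $\hat g$ is $T^{-1}E\ell_j(\hat g-x^{(k)})$.

Below, $0<\varepsilon<1$. Constants $C$ depend only on $\alpha,p,R$ and the losses. Constants $C_\varepsilon$ may also depend on $\varepsilon$. By convexity,
$$\ell_j(g+\eta)\le(1+C\varepsilon)\ell_j(g)+C\varepsilon^{1-q_j}\ell_j(\eta).\tag{2.2}$$
On an interval $I$ of length 1, the inequality for intermediate derivatives and $q_j\le q_1$ give
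$$\int_I|g^{(i)}|^{q_j}\le C\big(1+\ell(g;I)\big),\qquad 0\le i\le k_j-k.\tag{2.3}$$

We first need a pilot estimate. It is a one-sided version of wavelet thresholding.

**LEMMA 2.1.** *For each $\varepsilon$ there are $\varphi\in C_c^\infty(0,1)$ and a real-time estimate $\tilde g$ such that, for all $T$ and $u$,*
$$\tilde g=x^{(k)}+\zeta+\eta,\qquad \zeta(t)=\int_0^t\varphi^{(k)}(t-v)\,dW(v),\qquad E\ell_j(\eta)\le\varepsilon^{q_j}\int_0^T(1+|u|^{p_j})\,dt,$$
*where $p_j=\min(p,q_j)$.*

**PROOF.** Take $\theta\in C_c^\infty(0,1/2)$ with integral 1 and vanishing moments of orders $1,\dots,\alpha-1$. Put $\theta_s=s^{-1}\theta(\cdot/s)$, $\theta_s^\pm=\theta_{s/2}\pm\theta_s$ and $\varphi=\theta_\delta*\theta_\delta$. Telescoping over $s=\delta,\delta/2,\dots$ gives
$$x=\varphi*x+\sum_s\theta_s^+*c_s,\qquad c_s=\theta_s^-*x,\qquad \|c_s\|_{p_j}\le Cs^\alpha\|u\|_{p_j}.$$
The statistic $\int_0^t\theta_s^-(t-v)\,dy(v)$ is normal with mean $c_s(t)$ and variance at most $C/s$. Let $\tilde c_s(t)$ equal this statistic if its modulus exceeds $\tau_s=s^{-1/2}\log(1/s)$, and zero otherwise.

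If the noise is at most $\tau_s/2$ in modulus, then $|\tilde c_s-c_s|\le\frac32\min(|c_s|,\tau_s)$. Otherwise the error is at most three times the modulus of the noise. Hence, for every $A>0$,
$$E|\tilde c_s(t)-c_s(t)|^{q_j}\le C\tau_s^{q_j-p_j}|c_s(t)|^{p_j}+O(s^A).$$

Let $\tilde g$ be the $k$th derivative of $\int_0^t\varphi(t-v)\,dy(v)+\sum_s\theta_s^+*\tilde c_s$. Then $\eta=\sum_s\eta_s$, where $\eta_s=(\theta_s^+)^{(k)}*(\tilde c_s-c_s)$, and
$$E\ell_j(\eta_s)\le Cs^{-k_jq_j}\Big[\tau_s^{q_j-p_j}s^{\alpha p_j}\int|u|^{p_j}+T\,O(s^A)\Big]\le Cs^c\int(1+|u|^{p_j}).$$
Here $c>0$, because $p_j(2\alpha+1)>q_j(2k_j+1)$. Minkowski's inequality gives convergence of the series and, for small $\delta$, the required bound. $\square$

Now let $L$ be a large power of 4. For an input $u\in L_p[0,L]$ with signal $x_u$, put $z(u)=(x_u(L),\dots,x_u^{(\alpha-1)}(L))$. Let $U$ be the set of inputs with $z(u)\in\mathbb Z^\alpha$, with the metric
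$$\|x_u-x_{u'}\|_2+|z(u)-z(u')|.$$
In the *block experiment* we observe (2.1) on $[0,L]$ with $u\in U$, and at time $L$ we are told $z(u)$.

For $p<\infty$, put $\mathcal E(u)=L^{-1}\int|u|^p$. For $p=\infty$, put $\mathcal E(u)=1$ if $\|u\|_\infty\le1+\varepsilon$ and $\mathcal E(u)=L^4$ otherwise. Set
$$\beta_j=\frac{q_j(2k_j+1)}{2\alpha+1},\qquad \gamma_j=\frac{\beta_j}{p}\in[0,1),\qquad a_j(e)=R_j(1-\gamma_j+\gamma_je).$$
Let $\mathcal W$ be the finite set of $w\in\{\varepsilon,2\varepsilon,\dots\}^m$ with $\sum w_j\le1+m\varepsilon$.

**LEMMA 2.2.** *Assume* (c), *and let $L$ be large enough, depending on $\varepsilon$. For each $w\in\mathcal W$ there is a randomized statistic $d^w$ in the block experiment with the following properties. It is a function with $r-k$ weak derivatives, supported in $[2\sqrt L,L-2\sqrt L]$, and it is nonanticipating in the real-time setting. The functions*
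$$\Phi_j^w(u)=L^{-1}E_u\ell_j(\zeta+d^w)$$
*are bounded by $L^3$ and uniformly continuous on $U$. Finally,*
$$w\cdot\Phi^w(u)\le w\cdot a(\mathcal E(u))+C\varepsilon(1+\mathcal E(u)),\qquad u\in U.\tag{2.4}$$

**PROOF.** Let $U_*=\{u\in U:\mathcal E(u)<L^4\}$. This set is totally bounded by the Arzelà–Ascoli theorem. Fix a finite set $U_0\subset U_*$, to be chosen in Step 3. No constant below depends on $U_0$.

*Step 1. A rule for $U_0$.* The substitution $x(t)\mapsto\lambda^{1/2}x(\lambda t)$ with $\lambda^{\alpha+1/2}=1/s$ preserves (2.1) and turns radius $s$ into radius 1. The old $j$th loss per unit time is $s^{\beta_j}$ times the new one. Apply (c) with the weights $w_js^{\beta_j}$. Along a sequence $T\to\infty$, every finitely supported prior on the ball of radius $s$ then has weighted Bayes risk at most
$$T\Big(\sum_jw_jR_js^{\beta_j}+o(1)\Big).\tag{2.5}$$

Let $\pi$ be a prior with support $U_0$. Put $s^p=\int\mathcal E\,d\pi+\varepsilon$, or $s=1+\varepsilon$ if $p=\infty$. Concatenate $\lfloor T/L\rfloor$ independent inputs drawn from $\pi$, and put $u=0$ on the rest of $[0,T]$. Let $G$ be the event that the result lies in the ball of radius $s$. Take an estimate satisfying (2.5) for this prior conditioned on $G$.

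Let $G_b$ be the event that the blocks other than $b$ ensure $G$ for every value of block $b$. Then $G_b\subset G$, and $G_b$ is independent of block $b$. Its probability does not depend on $b$ and tends to 1 by the law of large numbers. Summing the losses over blocks, we find a block $b$ and values of the other inputs for which the conditional expected weighted loss on block $b$ is at most $L(\sum w_jR_js^{\beta_j}+o(1))$.

Fix these other inputs. The signal is then known before block $b$. On the block it is $x_u$ plus a known polynomial, and afterwards it is determined by $z(u)$. So the whole record can be simulated from the block experiment, and the simulation is nonanticipating up to the end of the block. This gives a block rule with the same Bayes risk.

For $p<\infty$, concavity gives $s^{\beta_j}\le1-\gamma_j+\gamma_js^p$. For $p=\infty$, $s^{\beta_j}\le1+C\varepsilon$. Thus the Bayes risk divided by $L$ is at most $\int w\cdot a(\mathcal E)\,d\pi+C\varepsilon$.

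Now apply the minimax theorem for a finite parameter set. Priors of full support suffice, because the payoff is bounded below. We obtain one rule $\hat g$ with
$$L^{-1}\sum_jw_jE_u\ell_j(\hat g-x_u^{(k)})\le w\cdot a(\mathcal E(u))+C\varepsilon,\qquad u\in U_0 .$$

*Step 2. Making the rule bounded.* Let $D=\hat g-\tilde g$, where $\tilde g$ is the pilot computed in the block. Off-line, put $D=0$ if the observed $z$ is not in $z(U_0)$. Then $\ell(D)$ is almost surely finite for every $u\in U$, since the laws of $y$ are equivalent.

Let $u\in U_0$. As $\zeta+D=\hat g-x_u^{(k)}-\eta$, Lemma 2.1 and (2.2) give (2.4) with $D$ in place of $d^w$. Since $w_j\ge\varepsilon$, we also have
$$E_u\ell(D)\le C_\varepsilon L(1+\mathcal E(u)).\tag{2.6}$$

Draw an integer $i$ uniformly from $(2\sqrt L,3\sqrt L]$. Let $D_0$ be $D$ times a smooth cutoff that equals 1 on $[i,L-i-1]$ and vanishes outside $[i-1,L-i]$. The transition intervals for different $i$ are disjoint. By (2.3) and (2.6), replacing $D$ by $D_0$ increases $E_u\ell_j(\zeta+\cdot)$ by at most $C_\varepsilon\sqrt L(1+\mathcal E(u))$. Moreover, (2.6) holds for $D_0$.

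Next draw $A$ uniformly from $\{2L^2,4L^2,8L^2,\dots,L^3\}$. If $\ell(D_0;[0,t])$ never reaches $A$, put $d^w=D_0$. If it first reaches $A$ at time $\sigma$, put $d^w=D_0$ up to $\sigma$ and continue by the reflection of Hestenes (1941):
$$d^w(\sigma+t)=\kappa(t)\sum_{l=1}^{r+1}c_lD_0(\sigma-t/l),\qquad 0\le t\le1.$$
Here $\sum_lc_l(-1/l)^\nu=1$ for $0\le\nu\le r$, and $\kappa$ is smooth, equal to 1 near 0 and to 0 near 1. Put $d^w=0$ afterwards. The derivatives match at $\sigma$, and only past values are used.

By (2.3), $\ell(d^w)\le CA\le CL^3$ always. Hence $\Phi_j^w\le C_\varepsilon+CL^2\le L^3$ on all of $U$.

Let $F=\{\ell(D_0)\ge A\}$. Summing a geometric series and using Markov's inequality, we get
$$E_u[A1_F]\le\frac{2E_u\ell(D_0)}{\log_2L},\qquad P_u(F)\le\frac{C_\varepsilon(1+\mathcal E(u))}{L}.$$
On $F$ we have $\ell_j(\zeta+d^w)\le CA+C\ell(\zeta)$, and $E\ell(\zeta)^2\le C_\varepsilon L^2$. So the second modification costs at most $C_\varepsilon L(1+\mathcal E(u))/\log L$. For large $L$, this proves (2.4) on $U_0$.

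*Step 3. Extension to $U$.* Let $u,u'$ be at distance $\Delta<1$. Then $z(u)=z(u')$, and the chi-square divergence between the two experiments is $e^{\Delta^2}-1$. As a function of the data,
$$\zeta=\varphi^{(k)}*dy-\varphi^{(k)}*x_u.$$
Replacing $u$ by $u'$ here changes the relevant derivatives by at most $C_\varepsilon\Delta$ uniformly. The second moment of $\ell_j(\zeta+d^w)$ is bounded in terms of $\varepsilon$ and $L$. By the Cauchy–Schwarz inequality, $\Phi_j^w$ therefore has a modulus of continuity that does not depend on $U_0$.

Partition $U_*$ into finitely many cells on which this modulus is at most $\varepsilon$. Form $U_0$ by taking from each cell a point that minimizes $\mathcal E$ there to within $\varepsilon$. Then (2.4) extends to $U_*$ with a larger $C$. Outside $U_*$ it holds because $\Phi_j^w\le L^3\le\varepsilon\mathcal E(u)$. $\square$

**PROOF OF THEOREM 2.1.** Clearly (a) implies (b), and (b) implies (c). Assume (c). We fix $\varepsilon$, then a large $L$, and then let $T\to\infty$.

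*Step 1. Observable payoffs.* Take $C\ge1$ in (2.4). Let $\mathcal E^*(u)$ be the least nonnegative number that can replace $\mathcal E(u)$ in (2.4) for all $w\in\mathcal W$. It is uniformly continuous, and it is at most $\min(\mathcal E(u),CL^3/\varepsilon)$. Put
$$\Psi_j^w(u)=\Phi_j^w(u)-a_j(\mathcal E^*(u))-C'\varepsilon(1+\mathcal E^*(u)).$$
Round each probability vector $v$ up to $w(v)\in\mathcal W$, so that $v_j\le w_j(v)\le v_j+\varepsilon$. For a suitable constant $C'$, (2.4) gives
$$v\cdot\Psi^{w(v)}(u)\le0,\qquad u\in U.\tag{2.7}$$

Consider the functions $\cos(\int\psi x_u+\vartheta\cdot z(u)+c)$, with $\psi\in L_2$, $\vartheta\in\mathbb R^\alpha$ and $c\in\mathbb R$. They span an algebra that contains the constants and separates the points of $L_2\times\mathbb Z^\alpha$. Each has the bounded unbiased estimate
$$e^{\|\psi\|_2^2/2}\cos\Big(\int\psi\,dy+\vartheta\cdot z+c\Big).$$

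By the Stone–Weierstrass theorem on the compact closure of $U_*$, some element of the algebra is within $\varepsilon/2$ of $\Psi_j^w$ on $U_*$. Compose it with a polynomial that approximates truncation at $\pm\sup|\Psi_j^w|$ on its range. The result is within $\varepsilon$ of $\Psi_j^w$ on $U_*$ and is bounded everywhere by $\sup|\Psi_j^w|+\varepsilon$. For large $L$, $\sup|\Psi_j^w|\le\varepsilon L^4/2$. Thus there are statistics $\hat\Psi^w$ with
$$|\hat\Psi^w|\le K=K(\varepsilon,L),\qquad |E_u\hat\Psi_j^w-\Psi_j^w(u)|\le\varepsilon(1+\mathcal E(u)),\qquad u\in U.\tag{2.8}$$

*Step 2. Cutting the record.* Divide $[0,T]$ into gap 0, block 1, gap 1, …, block $N$, gap $N$ and a remainder shorter than $L+1$. Gaps have length 1 and blocks have length $L$.

On gap $b$, fit a polynomial of degree less than $\alpha$ by least squares. Let $P_0$ be the first fit. For $b\ge1$, obtain $P_b$ by changing the derivatives of the fit at the end of block $b$, each by at most 1, so that those of $P_b-P_{b-1}$ are integers there. On gap $b$,
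$$|(x-P_b)^{(i)}|\le C\Big(1+|\xi_b|+\int_{\text{gap }b}|u|\Big),\qquad i<\alpha,\tag{2.9}$$
where $\xi_b$ is a standard normal vector in $\mathbb R^\alpha$.

Use local time $t\in[0,L]$ in block $b$. Let $\chi_-(t)$ be a fixed smooth function of $\log t/\log L$ that decreases from 1 for $t\le1$ to 0 for $t\ge\sqrt L$. Then $|\chi_-^{(i)}(t)|\le Ct^{-i}/\log L$ for $1\le i\le\alpha$. Put $\chi_+(t)=\chi_-(L-t)$ and $\chi=1-\chi_--\chi_+$. With independent auxiliary Brownian motions $W_b'$, set
$$dy_b=\chi\,dy+(\chi_-P_{b-1}+\chi_+P_b-P_{b-1})\,dt+(1-\chi^2)^{1/2}dW_b'.$$
Given the data in all the gaps, the $y_b$ are independent block experiments with signals
$$x_b=x-P_{b-1}-\chi_-(x-P_{b-1})-\chi_+(x-P_b).$$
Indeed, $x_b$ vanishes near 0 and equals the known polynomial $P_b-P_{b-1}$ near $L$. Let $u_b=x_b^{(\alpha)}\in U$.

Taylor's formula and (2.9) give, for $t\ge1$ and $1\le i\le\alpha$,
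$$t^{-i}|(x-P_{b-1})^{(\alpha-i)}(t)|\le\frac Ct\Big(1+|\xi_{b-1}|+\int_{-1}^t|u|\Big).$$
The same bound holds from the other end. By Leibniz's formula and Hardy's inequality, which needs $p>1$,
$$\|u_b-\chi u\|_p\le\frac C{\log L}\Big(1+|\xi_{b-1}|+|\xi_b|+\|u\|_{L_p[-1,L+1]}\Big).$$
For $p<\infty$, sum over $b$ by Minkowski's inequality. For $p=\infty$, the Gaussian tail bound gives $P(\|u_b\|_\infty>1+\varepsilon)\le\varepsilon L^{-4}$ for large $L$. In both cases, uniformly over the unit ball,
$$L\,E\sum_b\mathcal E(u_b)\le(1+\varepsilon)T.\tag{2.10}$$

*Step 3. The estimate.* Start with $Z_0=0\in\mathbb R^m$. Let $v_b$ be the positive part $Z_{b-1}^+$ normalized to have sum 1, or any probability vector if $Z_{b-1}^+=0$. Put $w_b=w(v_b)$. On block $b$ use
$$\hat g=\tilde g+d^{w_b}(y_b),$$
where $\tilde g$ is now the pilot for the whole record. Then set $Z_b=Z_{b-1}+\hat\Psi^{w_b}(y_b)$. Outside the blocks use $\hat g=\tilde g$.

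In the real-time setting this estimate is nonanticipating. The weight $w_b$ is known when block $b$ begins. Also, $d^{w_b}$ vanishes before $\chi_+$ becomes positive, so it does not need $P_b$.

*Step 4. Its risk.* Condition on the gaps, and put $e_b=\varepsilon(1+\mathcal E(u_b))$ and $X_b=E|Z_b^+|^2$. Since $|Z_b^+|\le|Z_{b-1}^++\hat\Psi^{w_b}|$, relations (2.7) and (2.8) give
$$X_b\le X_{b-1}+2\sqrt m\,e_bX_{b-1}^{1/2}+K^2 .$$
By induction, $X_N^{1/2}\le\sqrt m\sum_be_b+K\sqrt N$. Using (2.8) again, together with $\mathcal E^*\le\mathcal E$, we get for every $j$
$$E\sum_b\Phi_j^{w_b}(u_b)\le\sum_b\big[a_j(\mathcal E(u_b))+C\varepsilon(1+\mathcal E(u_b))\big]+K\sqrt N .$$

On $[2\sqrt L,L-2\sqrt L]$, the process $\zeta$ of block $b$ coincides with the process $\zeta$ of the whole record. The rest of $[0,T]$ has length at most $C(T/\sqrt L+L)$, and no correction is made there. Removing the conditioning and using (2.10), we obtain
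$$T^{-1}E\ell_j\Big(\zeta+\sum_bd^{w_b}\Big)\le R_j+C\varepsilon+C_\varepsilon L^{-1/2}+o(1).$$
By Lemma 2.1 and (2.2), the $j$th risk of $\hat g$ is at most $R_j+C\varepsilon+o(1)$, uniformly over the unit ball. Letting $\varepsilon\to0$ slowly with $n$ proves (a). $\square$

**PROOF OF COROLLARY 2.1.** Apply the theorem to the $j$th loss alone. The lower limit of its minimax risk is finite by Lemma 2.1 and satisfies (b). It is therefore attainable, so it is a limit. The criterion for sharpness is (b) with $R_j=C_j$.

Off-line, verify (c) with the posterior mean, which commutes with differentiation. The operator $I-E(\cdot\mid Y_n)$ has norm at most 1 in $L_2$ and at most 2 in $L_1$ and $L_\infty$. By the Riesz–Thorin theorem,
$$E|\xi-E(\xi\mid Y_n)|^q\le2^{|q-2|}E|\xi-\hat\xi(Y_n)|^q$$
for every statistic $\hat\xi$. Take $\xi=f^{(k_j)}(t)$, take $\hat\xi$ from a nearly minimax estimate for the $j$th loss, and integrate over $t$. $\square$

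## 3. The attainable set in real time

From now on $p=2$, all exponents equal 2, and estimates work in real time. The orders are $k,k+1,\dots,r<\alpha$, and we index the losses by their orders.

Let $\mathcal S$ be the set of even functions $S\ge0$ with $(2\pi)^{-1}\int\omega^{2\alpha}S\,d\omega\le1$. Put
$$\mu_l=\frac1{2\pi}\int\omega^{2l}\log(1+S(\omega))\,d\omega .$$
Define $P_{ij}=P_{ij}(S)$ by the identity of formal power series
$$(a+b)\sum_{i,j\ge0}P_{ij}a^ib^j=\exp\Big\{\sum_{l\ge0}(-1)^l\mu_l\,(a^{2l+1}+b^{2l+1})\Big\}-1.\tag{3.1}$$
For $i,j<\alpha$, $P_{ij}$ is a polynomial in the finite numbers $\mu_0,\dots,\mu_{\alpha-1}$. For example,
$$P_{00}=\mu_0,\qquad P_{01}=\mu_0^2/2,\qquad P_{11}=\mu_1+\mu_0^3/3 .$$
These quantities are errors of Wiener filtering. The formula for $P_{00}$ is due to Yovits and Jackson (1955), and that for $P_{11}$ goes back to Snyder (1965). With $g_i=P_{i0}$, (3.1) gives
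$$P_{i+1,j}+P_{i,j+1}=g_ig_j.\tag{3.2}$$

Write $P(S)=(P_{ij})_{k\le i,j\le r}$. For $\rho=(\rho_k,\dots,\rho_r)$, let $\Gamma(\rho)$ have entries $(-1)^{(i-j)/2}\rho_{(i+j)/2}$ for even $i+j$, and zero otherwise. These are exactly the symmetric matrices with
$$\Gamma_{i+1,j}+\Gamma_{i,j+1}=0,\qquad k\le i,j<r.\tag{3.3}$$
We write $\succeq$ for the nonnegative definite order.

**THEOREM 3.1.** *Let $p=2$, and take the quadratic losses of orders $k,\dots,r$. A vector $R$ is attainable in real time if and only if for every $S\in\mathcal S$ there is $\rho\le R$ with $\Gamma(\rho)\succeq P(S)$.*

**COROLLARY 3.1.** (i) *The constants for single losses are $C_j=\max_{\mathcal S}P_{jj}$. If $k=0<r$, every attainable $R$ has $R_j>C_j$ for all $j$.*

(ii) *Let $k=0$ and $r=1$. Then $R$ is attainable if and only if*
$$R_0>\mu_0,\qquad (R_0-\mu_0)\Big(R_1-\mu_1-\frac{\mu_0^3}3\Big)\ge\frac{\mu_0^4}4\tag{3.4}$$
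*for all $S=((a+b\omega^2)\omega^{-2\alpha}-1)_+$ with $a,b\ge0$ and $\int\omega^{2\alpha}S=2\pi$. The least $\kappa$ for which $(\kappa C_0,\kappa C_1)$ is attainable lies in $(1,1+\sqrt3/2]$, and it tends to $1+\sqrt3/2$ as $\alpha\to\infty$.*

The reason for the conflict is simple. The error of a differentiable curve is uncorrelated with its own derivative, on average over time. The optimal filtering errors for level and slope, however, have covariance $\mu_0^2/2>0$. A single curve must add error to cancel this covariance.

Call $S\in\mathcal S$ *simple* if it is bounded and compactly supported. Let $\mathcal K$ be the space of real kernels on $\mathbb R$ that vanish on the negative half-line and are square integrable together with $r-k$ derivatives. With $\hat K(\omega)=\int e^{-\mathrm i\omega t}K(t)\,dt$, put
$$B_j(\omega)=(\mathrm i\omega)^{j-k-\alpha}\big(\hat K(\omega)-(\mathrm i\omega)^k\big),\qquad \rho_j(K,S)=\|K^{(j-k)}\|_2^2+\frac1{2\pi}\int|B_j|^2\omega^{2\alpha}S\,d\omega .$$

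**LEMMA 3.1.** *Let $S$ be simple. Let $X$ be a centered stationary Gaussian process with covariance $(2\pi)^{-1}\int e^{\mathrm i\omega t}S\,d\omega$, observed on the whole line through $dy=X\,dt+dW$. The conditional covariance of $(X^{(j)}(t))_{k\le j\le r}$ given the past is $P(S)$. For each positive $w$ there is $K\in\mathcal K$ such that $w\cdot\rho(K,S)\le w\cdot\rho$ whenever $\Gamma(\rho)\succeq P(S)$.*

**PROOF.** Put
$$H(s)=\exp\Big\{\frac1{2\pi}\int\frac{\log(1+S(\omega))}{s-\mathrm i\omega}\,d\omega\Big\},\qquad \operatorname{Re}s>0.$$
Both $H$ and $1/H$ are bounded and analytic, and $|H(\mathrm i\omega)|^2=1+S$. Near infinity, $H=1+\sum g_is^{-i-1}$. Passing $dy$ through $1/H$ gives a white noise $d\nu$ with the same past.

The cross-spectrum of $X$ and $d\nu$ is $S/\bar H=(H-1)+(1-1/\bar H)$. Its inverse Fourier transform $g$ is smooth, with all derivatives in $L_2$. The part of $g$ on $(0,\infty)$ has Laplace transform $H-1$, so $g^{(i)}(0)=g_i$. The conditional means of $X^{(i)}(t)$ are
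$$\xi_i(t)=\int_{-\infty}^tg^{(i)}(t-v)\,d\nu(v),\qquad\text{so that}\qquad d\xi_i=\xi_{i+1}\,dt+g_i\,d\nu .$$

The conditional covariances are $EX^{(i)}X^{(j)}-\int_0^\infty g^{(i)}g^{(j)}$, and they satisfy (3.2). Since $S=|H|^2-1$, the covariance of $X$ at lag $t>0$ is $g(t)+\int_0^\infty g(t+v)g(v)\,dv$. Differentiating at $0+$ shows that the conditional covariance with indices $(i,0)$ is $g_i$. These values and (3.2) determine all the entries. This proves the first assertion.

If $r=k$, take the kernel of $\xi_k$. If $r>k$, we use the regulator theorem of Kalman (1960) for the system $\dot z_j=z_{j+1}$, $k\le j<r$, with control $z_r$. It gives a symmetric matrix $\Pi$ and a stabilizing linear feedback $z_r=F(z_k,\dots,z_{r-1})$ such that, identically in $z$,
$$\sum_{j=k}^rw_jz_j^2+2\sum_{i,j=k}^{r-1}\Pi_{ij}z_iz_{j+1}=w_r\big(z_r-F(z_k,\dots,z_{r-1})\big)^2 .$$
Hence every $Z\succeq0$ with
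$$Z_{i+1,j}+Z_{i,j+1}=-g_ig_j,\qquad k\le i,j<r,\tag{3.5}$$
satisfies $\sum w_jZ_{jj}\ge\sum\Pi_{ij}g_ig_j$. By (3.2) and (3.3), this applies to $Z=\Gamma(\rho)-P(S)$.

Let $z$ be the stationary solution of $dz_j=z_{j+1}dt+g_j\,d\nu$ under the feedback $F$. By Itô's formula its covariance satisfies (3.5), and it gives equality in the last bound. The process $\xi_k-z_k$ has the successive derivatives $\xi_j-z_j$, $j\le r$. Each is a causal time-invariant linear functional of $dy$ with a kernel in $L_2$. So the kernel $K$ of $\xi_k-z_k$ lies in $\mathcal K$, and $\rho_j(K,S)=P_{jj}+Ez_j^2$. $\square$

**PROOF OF THEOREM 3.1.** *Sufficiency.* Fix a positive $w$. By Lemma 3.1, each simple $S$ has a kernel with $w\cdot\rho(K,S)\le w\cdot R$. These kernels lie in the weakly compact convex set $\{\sum w_j\|K^{(j-k)}\|_2^2\le w\cdot R\}$.

The function $w\cdot\rho(K,S)$ is convex and weakly lower semicontinuous in $K$, and affine in $S$. Under these conditions the minimum over $K$ and the supremum over simple $S$ may be interchanged [Fan (1953)]. Thus one $K$ satisfies
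$$\sum_jw_j\|K^{(j-k)}\|_2^2+\operatorname*{ess\,sup}_\omega\sum_jw_j|B_j(\omega)|^2\le w\cdot R.\tag{3.6}$$

Each $B_j$ is bounded, and $|B_j|\le|\hat K|+|\omega|^{-1}$ for $|\omega|\ge1$. So $B_j$ is the Fourier transform of some $b_j\in L_2$. With $\delta_0$ the point mass at zero, $b_j^{(\alpha)}=K^{(j-k)}-\delta_0^{(j)}$. Hence $b_j$ is a polynomial on the negative half-line, and therefore zero there.

Estimate $x^{(k)}(t)$ by $\int_0^tK(t-v)\,dy(v)$. At order $j$ the bias is $b_j*u$ and the variance is at most $\|K^{(j-k)}\|_2^2$. Plancherel's identity and (3.6) give $V(w)\le w\cdot R$. By Theorem 2.1, $R$ is attainable.

*Necessity.* Let $\hat x$ attain $R$. Let $S$ be simple with $\int\omega^{2\alpha}S<2\pi$, and take $X$ from Lemma 3.1. Let $\chi$ increase smoothly from 0 for $t\le0$ to 1 for $t\ge1$, and put $x=\chi X$. By the ergodic theorem, the event $G$ that $x$ lies in the unit ball has probability tending to 1.

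Multiply the stationary observation by $\chi$ and add independent white noise multiplied by $(1-\chi^2)^{1/2}$. This produces (2.1) for $x$. So $\hat x$ is a randomized real-time estimate in the stationary model.

Take $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$. Put $e_j=\hat x^{(j)}-x^{(j)}$ and
$$\Gamma_{ij}^T=T^{-1}\int\theta(t/T)\,E[e_i(t)e_j(t)1_G]\,dt .$$
Then $\Gamma_{jj}^T\le R_j+o(1)$, and integration by parts gives (3.3) up to $O(1/T)$.

Fix a vector $c$ and $t\ge1$. Given the past and the randomization, $c\cdot e(t)$ is normal with variance $\sigma^2=c^\top P(S)c$. With $\xi$ standard normal, its square stochastically dominates $\sigma^2\xi^2$. So for every $A>0$,
$$E[(c\cdot e(t))^21_G]\ge\sigma^2\big(E\min(\xi^2,A)-A\,P(G^c)\big).$$
Every limit point of $\Gamma^T$ is therefore a matrix $\Gamma(\rho)\succeq(\int\theta)P(S)$ with $0\le\rho\le R$. Now let $\int\theta\to1$.

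A general $S\in\mathcal S$ is an increasing limit of the spectra just treated. Monotone convergence of the $\mu_l$ and compactness of $\{0\le\rho\le R\}$ finish the proof. $\square$

**PROOF OF COROLLARY 3.1.** We first show that the set of vectors $(\mu_0,\dots,\mu_{\alpha-1})$ is convex and compact. The functions $\psi=\log(1+S)$, $S\in\mathcal S$, form a convex set. It is closed in $L_2$ by Fatou's lemma, and it is bounded because
$$\psi\le(\omega^{2\alpha}S)^{1/2}+2\alpha\log^+(1/|\omega|).$$
So it is weakly compact. The moments are weakly continuous on it, since $\int_{|\omega|>A}\omega^{2l}\psi\le2\pi A^{-2}$ for $l<\alpha$ and $A\ge1$.

(i) The formula for $C_j$ is the theorem with $k=r=j$. Now let $k=0<r$, and let $S$ maximize $P_{jj}$. Then $S\ne0$, because $C_j>0$ by the classical lower bound on the rate. So $g_0=\mu_0>0$.

If $R_j\le C_j$, the matrix $Z=\Gamma(\rho)-P(S)\succeq0$ has $Z_{jj}=0$, and its $j$th row vanishes. For $j\le1$, (3.5) gives $g_0^2=-2Z_{01}=0$, a contradiction. For $j\ge2$, (3.5) gives first $g_{j-1}=0$ and then $Z_{j-1,j-1}=-Z_{j,j-2}=0$. Descending to $j=1$ gives the same contradiction.

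(ii) Here $\Gamma(\rho)$ is diagonal, so the criterion is (3.4) for all nonzero $S$. It becomes more restrictive as $\mu_0$ or $\mu_1$ grows. It therefore suffices to check the maximizers of $a\mu_0+b\mu_1$, where $a,b\ge0$ are not both zero. After rescaling $(a,b)$, they are found by maximizing $(a+b\omega^2)\log(1+S)-\omega^{2\alpha}S$ pointwise. This gives the stated family.

For $R=(\kappa C_0,\kappa C_1)$ with $\kappa>1$, the product in (3.4) is at least $(\kappa-1)^2\mu_0^4/3$. So $\kappa=1+\sqrt3/2$ suffices. The attainable set is closed, so the least $\kappa$ exists, and it exceeds 1 by (i).

Taking $b=0$ gives $C_0=(2\alpha+1)^{1/(2\alpha+1)}(2\alpha/\pi)^{2\alpha/(2\alpha+1)}$, which tends to infinity with $\alpha$. Splitting the integral at $|\omega|=1$ gives $\mu_1\le\mu_0+1$, so $C_1\le C_0^3/3+C_0+1$. Now (3.4) at $\mu_0=C_0$ forces $(\kappa-1)^2\ge3/4-o(1)$. $\square$

## 4. Linear estimates do not reach the boundary

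In proving Theorem 3.1 we verified condition (b) with linear estimates, one for each $w$. The estimate that combines them is nonlinear, and this cannot be avoided. We allow linear estimates to vary with time. In the scale (2.1), they have the form
$$\hat x^{(j)}(t)=A_j(t)+\int_0^tK_j(t,v)\,dy(v),\qquad 0\le j\le r,$$
with nonrandom square-integrable $A_j$ and $K_j$.

**THEOREM 4.1.** *Let $p=2$, and take the quadratic losses of orders $0,\dots,r$, where $1\le r<\alpha$. No sequence of linear real-time estimates attains a boundary point of the set in Theorem 3.1.*

**PROOF.** Suppose that linear estimates attain a boundary point $R$. We first replace them by one time-invariant kernel.

Let $v_{jT}=T^{-1}\iint K_j^2$. Let $\beta_{jT}$ be the squared $L_2$ operator norm of the map from $u$ to the linear part of the bias at order $j$. The ball is symmetric, so the maximal risk is at least $v_{jT}+\beta_{jT}$. Along a subsequence these numbers converge to $v_j$ and $\beta_j$, with $v_j+\beta_j\le R_j$.

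Take $\chi$ as in the proof of necessity above. Take $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1+\varepsilon$ and $\int\theta=1$. Extend the kernels by zero and put
$$\bar K_j(s)=T^{-1}\int\theta(t/T)K_j(t,t-s)\chi(t-s)\,dt .$$
Jensen's inequality gives $\|\bar K_j\|_2^2\le(1+\varepsilon)v_{jT}$. Since $\partial_tK_j=K_{j+1}$, the substitution $t=v+s$ gives $\|\bar K_j'-\bar K_{j+1}\|_2=O(1/T)$.

Apply the bias bound to the signal $\chi(t)e^{\mathrm i\omega t}$; complexification does not change the operator norm. Multiply the bias by $e^{-\mathrm i\omega t}$ and average with weight $\theta$. Locally uniformly in $\omega$, this yields
$$\Big|\int e^{-\mathrm i\omega s}\bar K_j(s)\,ds-(\mathrm i\omega)^j\Big|^2\le(1+\varepsilon)\beta_{jT}\big(\omega^{2\alpha}+o(1)\big).$$
Take weak limits as $T\to\infty$ and then as $\varepsilon\to0$. We obtain $K\in\mathcal K$ with
$$\rho_j(K,S)\le\|K^{(j)}\|_2^2+\|B_j\|_\infty^2\le R_j,\qquad S\in\mathcal S,\quad 0\le j\le r.\tag{4.1}$$
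Here $\|B_j\|_\infty>0$, because $\hat K\in L_2$ cannot equal 1.

Next we find a spectrum at which $R$ is tight. Let $\mathcal R(S)$ be the convex set of vectors that dominate some $\rho$ with $\Gamma(\rho)\succeq P(S)$. If $c>P_{jj}(S)$ and $\rho_i=cA^{(i-j)^2}$, then
$$\Gamma(\rho)\succ P(S)\qquad\text{for large }A.\tag{4.2}$$
Indeed, divide the $i$th row and column of $\Gamma(\rho)-P(S)$ by $\rho_i^{1/2}$. As $A\to\infty$, the result tends to a positive diagonal matrix.

Suppose that $R$ were interior to every $\mathcal R(S)$. Adding a small multiple of the positive definite matrix in (4.2), we would get, for each $S$, a vector $\rho<R$ with $\Gamma(\rho)\succ P(S)$. The same $\rho$ serves all nearby moment vectors. These vectors form a compact set, so $R$ would be interior to the attainable set. Therefore $R$ is on the boundary of some $\mathcal R(S^*)$.

Let $w\ge0$ be a nonzero supporting vector, so that $w\cdot\rho\ge w\cdot R$ on $\mathcal R(S^*)$. Corollary 3.1 gives $R_j>P_{jj}(S^*)$ for each $j$. By (4.2), $w$ must then have at least two positive coordinates.

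For simple $S$, the error of the filter $K$ and its derivatives have covariance matrix $\Gamma(\rho(K,S))$. This dominates the conditional covariance $P(S)$. By monotone convergence the same holds for $S^*$. Hence $w\cdot\rho(K,S^*)\ge w\cdot R$, and equality holds in (4.1) at $S^*$ for two different indices $j$.

It follows that $\{S^*>0\}$ has positive measure, and that $|B_j|=\|B_j\|_\infty>0$ almost everywhere on it for both indices. But $|B_j|=|\omega|^j|B_0|$. So $|\omega|$ is constant on a set of positive measure, which is impossible. $\square$
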